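\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PML}{P_{\mathrm{ML}}}

\title{Three Survivors Suffice for Optimal Haplotype Assembly from Mate-Pair Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mate-pair read gives a noisy observation of the relative phase of two SNPs. Assembling a haplotype from such reads amounts to decoding a convolutional code, and the Viterbi algorithm does so at the optimal coverage. If reads span up to $w$ SNPs, it keeps $2^{w-1}$ partial haplotypes, called survivors. We ask how many survivors are needed. For short inserts we find the optimal coverage for every number of survivors. Three always attain the coverage of the full Viterbi algorithm, two can cost a factor of up to $10/9$, and one a factor of up to $2$. For inserts spanning $n^\beta$ of the $n$ SNPs, $\beta<1/2$, we find the trade-off between coverage and the exponent of the number of survivors. The number needed for optimal coverage changes from bounded to polynomial at an explicit value of $\beta$.
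\end{abstract}

\section{Introduction}

The two copies of a human chromosome differ at scattered positions called single nucleotide polymorphisms (SNPs). The \emph{haplotype} records which allele of each SNP lies on which copy. A mate-pair read samples two nearby positions of one copy, without saying which copy. If both positions are SNPs, the read reports their relative phase, possibly in error. Haplotype assembly is the task of recovering the phases of all $n$ SNPs from these reports.

Kamath, \c{S}a\c{s}o\u{g}lu and Tse \cite{KST} recognized this as the decoding of a convolutional code. Suppose that each allele is misread with probability $p$, and that the two ends of a read are $W\le w$ SNPs apart. They showed that $cn\log n$ reads suffice when $c$ is above, and do not suffice when $c$ is below,
\[
 c^*=\frac{1}{\min\{\E[W],2\}\,I},\qquad\text{where } I=1-2\sqrt{\theta(1-\theta)},\quad \theta=2p(1-p).
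\]
Their maximum-likelihood (ML) assembler is the Viterbi algorithm, which moves along the chromosome carrying $2^{w-1}$ partial haplotypes, or \emph{survivors}. Practical programs such as HapTree \cite{HapTree} avoid exponential growth by discarding all but the most likely partial haplotypes. It is natural to ask how many additional reads pruning costs.

In this paper we answer that question. For every fixed aperiodic law of $W$, and for laws that spread subpolynomially with $n$, the optimal coverage with $M$ survivors is
\[
 c_1=\frac1I,\qquad c_2=\frac{1}{\min\{\E[W]\,I,\ J\}},\qquad c_3=c_4=\cdots=c^*,
\]
where $J\in[\frac95I,2I]$ is given by \eqref{eq:J}. These values are attained by the pruned Viterbi algorithm, and no other rule for choosing survivors improves on them. Thus three survivors do the work of $2^{w-1}$. For a fixed law they even match the ML error probability up to a factor $1+o(1)$, while two survivors need strictly more reads whenever $\E[W]\ge2$.

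Informally, the reason is as follows. When the assembler reaches a SNP, it has already seen half of the reads that cover it. Being in doubt about two recent SNPs at once is therefore no more likely than a single ML error. We show that a tie among four candidates is always at least this rare, whereas a tie among three can be slightly more common.

The picture changes when $W$ is uniform on $\{1,\dots,n^\beta\}$, $0<\beta<1/2$. Three survivors then need at least $(1+\beta)c^*$. We find the coverage needed with order $n^\gamma$ survivors for every $\gamma\ge0$. In particular, boundedly many survivors reach every coverage above $c^*$ if and only if $\beta\le\beta^*(p)$, for an explicit $\beta^*(p)\ge3-2\sqrt2$. All logarithms are natural.

Efficient assembly has been studied before. Dynamic programming with cost exponential in the span of a read goes back to \cite{He}. Chen, Kamath, Suh and Tse \cite{CKST} attain the optimal coverage in nearly linear time by a spectral step, greedy propagation and rounds of local refinement. They assume that $W$ is roughly uniform and that $w\gtrsim\log^3n$, and fall back on dynamic programming for $w\lesssim\log n$. Propagation followed by refinement is also optimal in geometric block models \cite{GNW,AKL}. Our assembler has no refinement phase, and runs in nearly linear time also in the range $\log n\ll w\ll\log^3n$. We know of no earlier threshold for haplotype assembly with limited survivors.

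In coding theory, the pruned decoder is the $M$-algorithm \cite{AM}. The principle that loss of the correct path is governed by a joint distance among $M+1$ paths is classical; see the list weights of Zigangirov and Johannesson \cite{ZJ} and Aulin's vector Euclidean distance \cite{Aulin}. For the ensembles in \cite{ZJ}, the list must grow exponentially with the number of errors corrected. We apply this principle to the haplotype codes, evaluate the joint distance for all of them at once, and allow their memory to grow with $n$.

\section{Noisy reads and a limited number of survivors}\label{sec:model}

We use the model of \cite{KST}. The haplotype $S=(S_1,\dots,S_n)$ is uniform on $\{0,1\}^n$. Let $p_k=P(W=k)$, and let $w$ be the largest $k$ with $p_k>0$. Each pair $u<v$ is covered by $\mathrm{Poiss}(\lambda p_{v-u})$ reads, where $\lambda=c\log n$. Each read reports $S_u\oplus S_v$ and is wrong with probability $\theta$, and all counts and errors are independent. We fix $0<p<1/2$. The law of $W$ may depend on $n$, and so may $c$, within a compact subset of $(0,\infty)$. We assume that the support of $W$ has greatest common divisor $1$, since otherwise the reads never connect all the SNPs. Write $d^*=\min\{\E[W],2\}$.

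A left-to-right decoder needs an initial state. We give every assembler the \emph{seed} $S_1,\dots,S_w$, and discuss how to compute it in Remark~\ref{rem:seed}. A \emph{path} at stage $t\ge w$ is a string in $\{0,1\}^t$ that begins with the seed. An \emph{$M$-survivor assembler} holds at each stage $t$ a list of at most $M$ paths, each extending a path of the previous list. The list may depend in any way on the seed, on the reads inside $[1,t]$ and on private randomness. The output is a member of the last list.

The \emph{cost} of a path at stage $t$ is the number of reads inside $[1,t]$ that it contradicts. We order the paths of a stage by cost, breaking ties lexicographically. The first path at stage $n$ is an ML estimate, and its error probability $\PML$ is the least possible. The \emph{state} of a path is its last $w$ bits, up to complementation. The pruned Viterbi algorithm $V_M$ does the following at each stage:
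\begin{enumerate}
\item it extends each survivor by $0$ and by $1$;
\item among extensions with the same state, it keeps only the first;
\item of those that remain, it keeps the first $M$.
\end{enumerate}
At the end it outputs its first survivor.

We say that an assembler \emph{succeeds} if its error probability tends to $0$, and \emph{fails} if it tends to $1$. We call $c_M$ the \emph{optimal coverage with $M$ survivors} if, for every $\epsilon>0$, $V_M$ succeeds when $c\ge(1+\epsilon)c_M$ and every $M$-survivor assembler fails when $c\le(1-\epsilon)c_M$.

To compare a path $x$ at stage $t$ with the truth, we use its error \emph{pattern} $a=x\oplus(S_1,\dots,S_t)$, whose first $w$ bits are zero. The pattern \emph{cuts} the pair $u<v\le t$ if $a_u\ne a_v$. Let $h=\log\frac{1-\theta}{\theta}$, and let $Y_{uv}$ be $h$ times the number of correct reads minus the number of wrong reads on this pair. The \emph{weight} and the \emph{margin} of $a$ are
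\[
 d_t(a)=\sum_{(u,v)\text{ cut}}p_{v-u},\qquad X_t(a)=\sum_{(u,v)\text{ cut}}Y_{uv}.
\]
The margin is the log-likelihood ratio of the true path to $x$, so $x$ can precede the true path only if $X_t(a)\le0$. The $Y_{uv}$ are independent, and $\E e^{-sY_{uv}}=e^{-\lambda p_{v-u}\phi(s)}$, where
\[
 \phi(s)=1-\theta^s(1-\theta)^{1-s}-\theta^{1-s}(1-\theta)^s
 =I-(1-I)\Big(\cosh\frac{(1-2s)h}{2}-1\Big).
\]
The function $\phi$ is concave, $\phi(s)=\phi(1-s)$, $\phi(0)=0$, and its maximum $I$ is attained only at $1/2$. Since $\cosh(yx)-1\le y^2(\cosh x-1)$ for $|y|\le1$,
\begin{equation}\label{eq:phi}
 \phi(s)\ge4s(1-s)I,\qquad 0\le s\le1.
\end{equation}
Moreover, $\phi(s)/I\to4s(1-s)$ uniformly on $[0,1]$ as $p\to1/2$.

For patterns $a^0,\dots,a^M$ at stage $t$ and a probability vector $\mathbf s=(s_0,\dots,s_M)$, put
\[
 \Phi(\mathbf s)=\sum_{u<v\le t}p_{v-u}\;\phi\Big(\sum_{j:\ a^j\text{ cuts }(u,v)}s_j\Big).
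\]
Every term is nonnegative. We call $\max_{\mathbf s}\Phi(\mathbf s)$ the \emph{exponent} of the patterns. If $a^0=0$, Markov's inequality applied to $\exp(-\sum_js_jX_t(a^j))$ gives
\begin{equation}\label{eq:chernoff}
 P\big(X_t(a^1)\le0,\dots,X_t(a^M)\le0\big)\le e^{-\lambda\Phi(\mathbf s)}.
\end{equation}
In particular, $P(X_t(a)\le0)\le e^{-\lambda Id_t(a)}$.

The \emph{start} of a nonzero pattern is the position of its first $1$. A pattern at stage $t$ with start $i$ is a \emph{detour} if $(a_{v-w+1},\dots,a_v)$ is nonconstant for all $i\le v<t$. It is \emph{closed} if $(a_{t-w+1},\dots,a_t)$ is constant, that is, if it has just returned to the state of the true path.

\begin{lem}\label{lem:events}
If $V_M$ does not output $S$, then one of the following events occurs.
\begin{itemize}
\item $\mathcal A$: at some stage, a closed detour has margin at most $0$.
\item $\mathcal B$: at stage $n$, a detour has margin at most $0$.
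\item $\mathcal C_M$: at some stage, $M$ distinct detours have margin at most $0$.
\end{itemize}
If in addition the ML estimate is $S$, then $\mathcal C_M$ occurs.
\end{lem}
\begin{proof}
Survivors have distinct states. So if the true path has survived stage $t-1$, every other extension formed at stage $t$ is a detour. The true path can be lost in step 2, at the output, or in step 3, and these imply $\mathcal A$, $\mathcal B$ and $\mathcal C_M$ respectively. In the first case, continuing the winning path with the true parities $S_v\oplus S_{v+1}$ gives a path that precedes $S$ at stage $n$. In the second case the output is such a path. In both cases the ML estimate is wrong.
\end{proof}

The next lemma lets us sum over patterns without paying for the size of the trellis.

\begin{lem}\label{lem:step}
For $\mu\ge0$, the sum of $e^{-\mu d_t(a)}$ over all patterns at stage $t$ with start $i$ is at most $e^{-\mu}(1+e^{-\mu})^{t-i}$.
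\end{lem}
\begin{proof}
At stage $i$ there is one such pattern, of weight $1$. Appending $a_v=0$ adds $f=\sum_kp_ka_{v-k}$ to the weight, and appending $a_v=1$ adds $1-f$. By convexity, $e^{-\mu f}+e^{-\mu(1-f)}\le1+e^{-\mu}$.
\end{proof}

For the converses, let $\delta_M(\ell)$ be the least probability that a list of $M$ paths at stage $w+\ell$, computed from the seed and the reads inside $[1,w+\ell]$, misses the true path. It is attained by listing the $M$ most likely paths, and does not depend on the value of the seed.

\begin{lem}\label{lem:blocks}
An $M$-survivor assembler outputs $S$ with probability at most $(1-\delta_M(\ell))^{\lfloor(n-w)/\ell\rfloor}$.
\end{lem}
\begin{proof}
Condition on $S_1,\dots,S_t$, the reads inside $[1,t]$ and the private randomness. The next $\ell$ SNPs and the reads ending at them form a fresh copy of the problem defining $\delta_M(\ell)$. So the list at stage $t+\ell$ contains the true path with conditional probability at most $1-\delta_M(\ell)$. Apply this at $t=w,w+\ell,w+2\ell,\dots$.
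\end{proof}

\section{Reads covering nearby SNPs}\label{sec:near}

Let $\tau$ be the largest number such that $\{k:p_k\ge\tau\}$ has greatest common divisor $1$. Throughout this section we assume that
\begin{equation}\label{eq:short}
 Q:=30w/\tau=n^{o(1)}.
\end{equation}
This covers every fixed law, and the uniform law with $w=n^{o(1)}$.

By the theorem of Fine and Wilf \cite{FW}, a string of length at least $k+k'$ with periods $k$ and $k'$ has period $\gcd(k,k')$. Applying it repeatedly, a string of length $2w$ that has every $k$ with $p_k\ge\tau$ as a period is constant. In other words, any $2w$ consecutive SNPs are connected by pairs with $p_{v-u}\ge\tau$.

\begin{lem}\label{lem:count}
For $\alpha\ge1$, each stage has at most $Q^\alpha$ detours of weight at most $\alpha$. Every closed detour has weight at least $d^*$.
\end{lem}
\begin{proof}
A detour with start $i$ is nonconstant on any $2w$ consecutive positions of $[i,t-1]$, so its weight is at least $\tau\lfloor(t-i)/2w\rfloor$. Let $L=4w/\tau$. Weight at most $\alpha$ forces $t-i<\alpha L$, which leaves at most $2\alpha L$ starts. By Lemma~\ref{lem:step} with $e^\mu=L$, each start gives at most $L^{\alpha-1}e^\alpha$ such patterns. The total is at most $2\alpha(eL)^\alpha\le(e^2L)^\alpha\le Q^\alpha$.

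The second claim is the averaged free distance of \cite{KST}; we recall why it holds. Extending a closed detour by constants in both directions cuts no new pair at distance at most $w$. If it ends in zeros, the pairs entering its first $1$ and leaving its last $1$ have weight $2$. If it ends in ones, it cuts a pair at distance $k$ in each residue class modulo $k$, for a weight of at least $\sum_kkp_k$.
\end{proof}

Suppose that $Qe^{-\lambda I}\le1/2$. Grouping weights into intervals of length $1$, we get, at any given stage and for $\alpha\ge1$,
\begin{equation}\label{eq:tail}
 P(\text{some detour of weight}\ge\alpha\text{ has margin}\le0)
 \le\sum_{j\ge0}Q^{\alpha+j+1}e^{-\lambda I(\alpha+j)}\le2Q^{\alpha+1}e^{-\lambda I\alpha}.
\end{equation}
The next two lemmas reduce the optimal coverage to a calculation of exponents.

\begin{lem}\label{lem:suff}
Fix $M$ and $\epsilon>0$. Suppose that any $M+1$ distinct patterns of the same stage have exponent at least $\Lambda$, and that $c\min\{d^*I,\Lambda\}\ge1+\epsilon$. Then $V_{M'}$ succeeds for all $M'\ge M$.
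\end{lem}
\begin{proof}
By \eqref{eq:tail}, $P(\mathcal A)\le2nQ^3e^{-\lambda Id^*}$ and $P(\mathcal B)\le2Q^2e^{-\lambda I}$. In $\mathcal C_M$, either one of the detours has weight at least $3$, or the $M$ detours form one of at most $Q^{3M}$ tuples per stage. By \eqref{eq:chernoff},
\begin{equation}\label{eq:C}
 P(\mathcal C_{M'})\le P(\mathcal C_M)\le2nQ^4e^{-3\lambda I}+nQ^{3M}e^{-\lambda\Lambda}.
\end{equation}
All these bounds tend to $0$ by \eqref{eq:short}, and Lemma~\ref{lem:events} applies.
\end{proof}

\begin{lem}\label{lem:nec}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $cd^*I\le1-\epsilon$, every assembler fails.
\item[(ii)] Let $M\le2$. Suppose that $M+1$ distinct patterns at a stage $w+\ell\le2w+1$, each containing at most one $1$, have exponent $\Lambda$. If $c\Lambda\le1-\epsilon$, every $M$-survivor assembler fails.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $v=3wj$, $1\le j\le\lfloor n/4w\rfloor$, take the pattern at stage $n$ with a single $1$ at $v$ if $\E[W]\ge2$, and with ones from $v$ onwards otherwise. These patterns have weight $d^*$, and no pair at distance at most $w$ is cut by two of them. Their margins are therefore independent. By \eqref{eq:race} in Appendix~\ref{app:races}, for a constant $C=C(p)$ and all $\lambda\ge C$,
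\begin{equation}\label{eq:ML}
 \PML\ge1-\exp\Big(-\Big\lfloor\frac n{4w}\Big\rfloor\frac{e^{-\lambda Id^*}}{C\sqrt\lambda}\Big).
\end{equation}
This tends to $1$.

(ii) Generate the true path as $R\oplus a^j$, with $R$ a uniform path and $j$ uniform in $\{0,\dots,M\}$, and reveal $R$. Any list of $M$ paths omits one of the $M+1$ remaining hypotheses. If $P_j$ denotes the law of the reads under hypothesis $j$, then by \eqref{eq:overlap},
\[
 \delta_M(\ell)\ge\frac1{M+1}\sum_y\min_jP_j(y)\ge n^{-c\Lambda-o(1)}.
\]
Since $\ell=n^{o(1)}$, Lemma~\ref{lem:blocks} gives the claim.
\end{proof}

Call $v$ a \emph{branching stage} of a family of patterns if two of its members first differ at $v$. Each pair $(v-k,v)$, $1\le k\le w$, is then cut by exactly one of those two members, and these pairs have total weight $1$. We now take $M=1,2,3$ in turn.

\subsection{One survivor}

Two distinct patterns have a branching stage, so $\mathbf s=(\frac12,\frac12)$ shows that their exponent is at least $I$. The two patterns at stage $w+1$ have exponent exactly $I$. As $d^*\ge1$, Lemmas~\ref{lem:suff} and~\ref{lem:nec} give the following.

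\begin{thm}
The optimal coverage with one survivor is $c_1=1/I$.
\end{thm}

\subsection{Two survivors}

With $\mathbf s$ ranging over probability vectors, let
\begin{equation}\label{eq:J}
 J=\min_{1\le k\le w}J_k,\qquad
 J_k=\max_{\mathbf s}\Big[\big(1+P(W<k)\big)\phi(s_0)+p_k\phi(s_1)+(1-p_k)\phi(s_2)\Big].
\end{equation}
Taking $\mathbf s=(0.4,0.3,0.3)$ and using \eqref{eq:phi} gives $J\ge\frac95I$. Taking the smallest $k$ with $p_k>0$ gives $J\le2I$. If $w\ge2$, this $k$ has $p_k<1$, and then $J<2I$, because $s_0,s_1,s_2$ cannot all equal $1/2$.

\begin{thm}
The optimal coverage with two survivors is
\[
 c_2=\frac1{\min\{\E[W]\,I,\ J\}}.
\]
Hence $c^*\le c_2\le\frac{10}9c^*$, and $c_2>c^*$ for every fixed law with $\E[W]\ge2$.
\end{thm}
\begin{proof}
Three distinct patterns have two branching stages $u<v$. One pattern $a^0$ leaves the other two at $u$, and $a^1,a^2$ first differ at $v$. Name them so that $a^1_v=a^0_v$, and let $z$ consist of the first $v-1$ bits of $a^0\oplus a^1$.

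By the symmetry of $\phi$, a pair contributes to $\Phi$ with the factor $\phi(s_j)$ when its parity under $a^j$ differs from its parity under the other two patterns. For a pair cut by $z$, this $j$ is $0$. For the pair $(v-k,v)$, it is $1$ if $z_{v-k}=1$, and $2$ otherwise. So, with $f=\sum_kp_kz_{v-k}$,
\begin{equation}\label{eq:three}
 \Phi(\mathbf s)\ge d_{v-1}(z)\phi(s_0)+f\phi(s_1)+(1-f)\phi(s_2),
\end{equation}
with equality if the patterns end at stage $v$.

Suppose first that the only $1$ of $z$ is at $u$, and put $k=v-u$. Then $d_{v-1}(z)=1+P(W<k)$ and $f=p_k$. The exponent is at least $J_k$ if $k\le w$, and at least $2I$ otherwise.

Suppose next that $z$ has its second $1$ at $u+k$. The pairs entering $u$ and $u+k$ give $d_{v-1}(z)\ge2-p_k$. The term $p_k$ is part of either $f$ or $1-f$, so $\max\{f,1-f\}\ge p_k$. Giving mass $1/2$ to $s_0$ and to the better of $s_1,s_2$ in \eqref{eq:three} shows that the exponent is at least $2I$.

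Thus every triple has exponent at least $J$. On the other hand, at stage $w+1+k$ the zero pattern and the patterns with a single $1$ at $w+1$ or at $w+1+k$ have exponent exactly $J_k$. Lemmas~\ref{lem:suff} and~\ref{lem:nec} give $c_2=1/\min\{d^*I,J\}$, which is the stated value because $J\le2I$.
\end{proof}

\begin{example}
Let $W$ be $1$ or $3$ with equal probability, so that $\E[W]=2$. As $p\to1/2$, $J_1/I$ tends to the maximum of $4s_0(1-s_0)+2s_1(1-s_1)+2s_2(1-s_2)$, which is $9/5$. So the factor $10/9$ cannot be lowered. At the other extreme, $J\ge(2-\max_kp_k)I$, so the loss vanishes when the law of $W$ has no large atom.
\end{example}

\subsection{Three survivors}

\begin{lem}\label{lem:four}
Any four distinct patterns of the same stage satisfy $\Phi(\frac14,\frac14,\frac14,\frac14)\ge2I$.
\end{lem}
\begin{proof}
A pair ending at a branching stage is cut by one, two or three of the patterns. By \eqref{eq:phi}, each branching stage therefore contributes at least $\phi(\frac14)\ge\frac34I$. If there are three branching stages, then $\Phi\ge\frac94I$.

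Otherwise, since the patterns are distinguished by their bits at the branching stages, there are exactly two, $u<v$, and $(a_u,a_v)$ takes all four values. Patterns with different $a_u$ first differ at $u$, and patterns with the same $a_u$ first differ at $v$. So at each of $u$ and $v$, the four patterns can be matched into two couples that first differ there. Every pair ending at $u$ or $v$ is then cut by exactly two patterns, and each of the two stages contributes $\phi(\frac12)=I$.
\end{proof}

Since $d^*\le2$, Lemma~\ref{lem:suff} and Lemma~\ref{lem:nec}(i) now give our main result.

\begin{thm}\label{thm:main}
For every $M\ge3$, the optimal coverage with $M$ survivors is
\[
 c_M=c^*=\frac1{\min\{\E[W],2\}\,I}.
\]
\end{thm}

For a fixed law more is true. Three survivors are as reliable as the whole trellis, both inside the critical window and far above it.

\begin{thm}\label{thm:ratio}
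Fix $p$ and the law of $W$. There is a constant $C$ such that for all $n\ge4w$ and all $\lambda\ge C$, with no relation assumed between them,
\[
 \PML\le P(V_3\text{ errs})\le\Big(1+\frac{C\log\lambda}{\sqrt\lambda}\Big)\PML.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

\begin{note}\label{rem:seed}
Giving away the seed only strengthens the converses. For achievability it is enough to find the seed up to complementation, with probability tending to $1$. For a fixed law, majority votes along a spanning tree of the first $2w$ SNPs do this, with error at most $2we^{-\lambda\tau I}$.

When $w\to\infty$ we can use \cite[Theorem 1 and Remark 2]{CKST}: on the complete graph with $w$ vertices, a nearly linear time algorithm recovers all labels up to complementation from Poisson samples with expected total at least $(1+\epsilon)w\log w/(2I)$. After thinning, this gives the seed when $\min_{k\le w}p_k=\Omega(1/w)$ and $w=n^{o(1)}$. It also gives the seed in Section~\ref{sec:far}, whenever $c>c^*$. For other laws that vary with $n$, and in Theorem~\ref{thm:ratio}, the seed remains an assumption.
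\end{note}

\begin{note}
For fixed $M$, the expected running time of $V_M$ is $O(n\log^2n)$, whatever $w$ is. Storing the survivors in a tree with ancestor pointers at powers of two lets us score a read in time $O(\log n)$. To compare states, we keep for every two survivors the length of the common suffix of their sequences of adjacent parities.
\end{note}

\section{Reads covering distant SNPs}\label{sec:far}

Now let $W$ be uniform on $\{1,\dots,w\}$ with $w=\lfloor n^\beta\rfloor$, where $0<\beta<1/2$ and $c$ are fixed. Without a limit on survivors, the threshold is still $c^*=1/(2I)$ \cite[Theorem 2]{CKST}. But polynomially many recent SNPs have now received only about half of their reads, and several of them can be in doubt together.

To use this, let $\ell=\lfloor w/\log^2n\rfloor$ and consider stage $w+\ell$. Call a SNP of the block $(w,w+\ell]$ \emph{isolated} if no read joins it to another SNP of the block. A given SNP is isolated with probability at least $1-\lambda\ell/w\to1$. So, with probability at least $1/2$, at least $\ell/2$ SNPs are isolated. We identify a pattern with its set of ones, and write $X(v)$ for the margin of $\{v\}$. Given the reads inside the block, the margins $X(v)$ of the isolated SNPs are independent, and each comes from $\mathrm{Poiss}((1-o(1))\lambda)$ reads. The margin of a set of isolated SNPs is the sum of their margins.

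\begin{prop}\label{prop:three}
If $c<(1+\beta)c^*$, every three-survivor assembler fails.
\end{prop}
\begin{proof}
By \eqref{eq:race}, an isolated SNP has $X(v)=0$ with probability at least $n^{-cI-o(1)}$. Splitting the isolated SNPs into two equal groups, we find two such SNPs with probability at least $n^{2\min\{0,\beta-cI\}-o(1)}$. This event is determined by the seed and the reads. On it, the posterior is invariant under flipping either SNP, so three paths have posterior mass at most $3/4$. Hence $(n/\ell)\delta_3(\ell)\ge n^{\min\{1-\beta,\,1+\beta-2cI\}-o(1)}\to\infty$, and Lemma~\ref{lem:blocks} applies.
\end{proof}

So Theorem~\ref{thm:main} does not extend to any polynomial insert size. To describe what replaces it, define for $\gamma\ge0$
\begin{equation}\label{eq:cbar}
 \bar c(\beta,\gamma)=\sup_{m\in\{1,2,\dots\}}\ \inf_{0<s<1}\ \frac{m\beta-\gamma+s(1-\beta+\gamma)}{m\,\phi(s)}.
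\end{equation}
The $m$-th term describes the following error. The reads point strongly the wrong way at $m$ recent SNPs. The path that flips them then beats the truth by so much that $n^\gamma$ of its variants, each with $m$ further flips, also beat the truth.

\begin{thm}\label{thm:far}
Let $c>c^*$ and $\gamma\ge0$.
\begin{enumerate}
\item[(i)] If $c>\bar c(\beta,\gamma)$, there is a constant $K$ such that $V_M$ succeeds for $M\ge Kn^\gamma$.
\item[(ii)] If $c<\bar c(\beta,\gamma)$, there is $\eta>0$ such that every $M$-survivor assembler with $M\le n^{\gamma+\eta}$ fails.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:far}.
\end{proof}

For $\gamma=0$ the supremum in \eqref{eq:cbar} is attained at $m=1$. Solving $\bar c(\beta,0)\le c^*$ for $\beta$ gives the following.

\begin{cor}
Let
\[
 \beta^*(p)=\max_{0<s<1}\frac{\phi(s)/(2I)-s}{1-s}.
\]
If $\beta\le\beta^*(p)$, then for every $c>c^*$ a constant number of survivors suffices. If $\beta>\beta^*(p)$, then for all $c>c^*$ close enough to $c^*$, polynomially many survivors are necessary.
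\end{cor}

By \eqref{eq:phi} and $\phi\le I$, we have $3-2\sqrt2\le\beta^*(p)<1/2$. The lower bound is approached as $p\to1/2$, and the upper bound as $p\to0$.

\begin{thebibliography}{11}
\bibitem{KST} G.~M. Kamath, E.~\c{S}a\c{s}o\u{g}lu and D.~Tse, ``Optimal haplotype assembly from high-throughput mate-pair reads,'' arXiv:1502.01975, 2015.
\bibitem{HapTree} E.~Berger, D.~Yorukoglu, J.~Peng and B.~Berger, ``HapTree: a novel Bayesian framework for single individual polyplotyping using NGS data,'' \emph{PLoS Comput. Biol.}, vol.~10, 2014.
\bibitem{He} D.~He, A.~Choi, K.~Pipatsrisawat, A.~Darwiche and E.~Eskin, ``Optimal algorithms for haplotype assembly from whole-genome sequence data,'' \emph{Bioinformatics}, vol.~26, 2010.
\bibitem{CKST} Y.~Chen, G.~Kamath, C.~Suh and D.~Tse, ``Community recovery in graphs with locality,'' in \emph{Proc. ICML}, 2016; arXiv:1602.03828.
\bibitem{GNW} J.~Gaudio, X.~Niu and E.~Wei, ``Exact community recovery in the geometric SBM,'' in \emph{Proc. SODA}, 2024.
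\bibitem{AKL} K.~Avrachenkov, B.~R. Vinay Kumar and L.~Leskel\"a, ``Community detection on block models with geometric kernels,'' arXiv:2403.02802.
\bibitem{AM} J.~B. Anderson and S.~Mohan, ``Sequential coding algorithms: a survey and cost analysis,'' \emph{IEEE Trans. Commun.}, vol.~32, 1984.
\bibitem{ZJ} K.~Sh. Zigangirov and R.~Johannesson, ``On the theory of list decoding of convolutional codes,'' \emph{Probl. Inf. Transm.}, vol.~32, pp.~104--111, 1996.
\bibitem{Aulin} T.~M. Aulin, ``Breadth-first maximum likelihood sequence detection: basics,'' \emph{IEEE Trans. Commun.}, vol.~47, 1999.
\bibitem{FW} N.~J. Fine and H.~S. Wilf, ``Uniqueness theorems for periodic functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, 1965.
\bibitem{MNW} H.~K. Mishra, M.~Nussbaum and M.~M. Wilde, ``On the optimal error exponents for classical and quantum antidistinguishability,'' \emph{Lett. Math. Phys.}, vol.~114, 2024.
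\end{thebibliography}

\appendix

\subsection{Ties in Poisson races}\label{app:races}

Constants in this part depend only on $p$. Let $Y$ be $h$ times the number of correct minus wrong reads among $\mathrm{Poiss}(T)$ reads. Comparing probability mass functions gives, for every integer $j$,
\begin{equation}\label{eq:tilt}
 P(Y=jh)=e^{-TI}e^{jh/2}\,P(U-U'=j),
\end{equation}
where $U,U'$ are independent $\mathrm{Poiss}(T\sqrt{\theta(1-\theta)})$ variables. By the local central limit theorem, the last factor is $O(T^{-1/2})$ uniformly in $j$, and is of this order for $j\in\{0,-1\}$. So for $T\ge C$,
\begin{equation}\label{eq:race}
 \min\{P(Y=0),\,P(Y<0)\}\ge\frac{e^{-TI}}{C\sqrt T}.
\end{equation}

Next we show that, in the setting of Lemma~\ref{lem:nec}(ii) and for $\lambda\ge1$,
\begin{equation}\label{eq:overlap}
 \sum_y\min_jP_j(y)\ge\frac{e^{-\lambda\Lambda}}{C\lambda^3}.
\end{equation}
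This is a Poisson form of the multivariate Chernoff exponent (see \cite{MNW}). We include a proof because we need uniformity in the law of $W$.

By symmetry we may take $R=0$. Classify the pairs on which the patterns do not all have the same parity by the partition of the patterns that they induce. There are at most three classes of positive weight, with total weight at most $4$. In each class, count the reads that agree with $a^0$ and those that do not. These at most six counts are a sufficient statistic, so we may take $y$ to be their vector. Under $P_j$ they are independent Poisson variables with means $\mu_{jr}$, and $T=\sum_r\mu_{jr}$ does not depend on $j$.

Put $\nu_r=\prod_j\mu_{jr}^{s_j}$, so that $\lambda\Phi(\mathbf s)=T-\sum_r\nu_r$, and let $\mathbf s$ maximize $\Phi$. Differentiating towards the $j$-th vertex of the simplex gives $\sum_r\nu_r\log(\mu_{jr}/\nu_r)\ge0$. Also $|\log(\mu_{jr}/\nu_r)|\le h$. Let $P_\nu$ be the product Poisson law with means $\nu_r$, and take $y_r=\lfloor\nu_r\rfloor$. Then, for every $j$,
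\[
 \frac{P_j(y)}{P_\nu(y)}=e^{-\lambda\Lambda}\prod_r\Big(\frac{\mu_{jr}}{\nu_r}\Big)^{y_r}\ge e^{-\lambda\Lambda-6h}.
\]
By Stirling's formula, $P_\nu(y)$ is at least a constant times $\prod_r(1+\nu_r)^{-1/2}$. Since $\nu_r\le4\lambda$, \eqref{eq:overlap} follows.

\subsection{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

Constants now depend on $p$ and the law of $W$. The first inequality is the optimality of ML. By Lemma~\ref{lem:events}, $P(V_3\text{ errs})\le\PML+P(\mathcal C_3)$. We claim that
\begin{equation}\label{eq:C3}
 P(\mathcal C_3)\le Cn\,e^{-2\lambda I}/\lambda.
\end{equation}
As in \eqref{eq:C}, it is enough to bound by $Ce^{-2\lambda I}/\lambda$ the probability that three given distinct detours $a^1,a^2,a^3$ of weight at most $3$ all have margin at most $0$. Up to translation there are finitely many such triples. Set $a^0=0$. If the inequality in Lemma~\ref{lem:four} is strict, then \eqref{eq:chernoff} suffices.

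In the case of equality, the proof of that lemma shows that every pair of positive weight is cut by none or by exactly two of $a^1,a^2,a^3$, and that the cut pairs have total weight $2$. Let $Y_j$ be the sum of $Y_{uv}$ over the pairs cut by the two detours other than $a^j$. The $Y_j$ are independent, and the three margins are $Y_2+Y_3$, $Y_1+Y_3$ and $Y_1+Y_2$. Every detour has positive weight, so at least two of the three classes of pairs do. The margins $(x_1,x_2,x_3)$ determine the $Y_j$, and $\sum_jY_j=\frac12\sum_jx_j$. By \eqref{eq:tilt}, the probability that the margins equal $(x_1,x_2,x_3)$ is at most
\[
 C\lambda^{-1}e^{-2\lambda I}e^{(x_1+x_2+x_3)/4}.
\]
Summing over $x_j\in\{0,-h,-2h,\dots\}$ proves \eqref{eq:C3}.

By \eqref{eq:ML} and $d^*\le2$, we have $\PML\ge1-e^{-x}$, where $x=ne^{-2\lambda I}/(C\sqrt\lambda)$ for a suitable $C$. Hence
\[
 \frac{P(V_3\text{ errs})-\PML}{\PML}\le\frac{\min\{C'x/\sqrt\lambda,\ e^{-x}\}}{1-e^{-x}}.
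\]
If $x\le\log\lambda$, this is at most $C'(1+\log\lambda)/\sqrt\lambda$, because $x/(1-e^{-x})\le1+x$. Otherwise it is at most $1/(\lambda-1)$. \qed

\subsection{Proof of Theorem \ref{thm:far}}\label{app:far}

Throughout, $cI>1/2>\beta$. Put
\[
 \kappa=1-\beta+\gamma,\qquad \psi(x)=\max_{0\le s\le1}\big(c\phi(s)-sx\big),\qquad \rho(x)=\beta-\psi(x).
\]
The function $\rho$ is concave, nondecreasing and $1$-Lipschitz. The symmetry of $\phi$ gives $\psi(-x)=\psi(x)+x$.

\medskip\noindent\emph{Part (i).} The hypothesis $c>\bar c(\beta,\gamma)$ implies
\begin{equation}\label{eq:hyp}
 m\rho(\kappa/m)<\gamma\qquad\text{for all }m\ge1.
\end{equation}
Let $N=\lceil w\log^2n\rceil$, and fix an integer $m_0>2/(cI-\beta)$. Call a nonzero pattern $A$ at stage $t$ \emph{small} if $A\subseteq(t-N,t]$ and $|A|\le m_0$. A pattern with at least $m$ ones has weight at least $m(1-m/w)$, as we see from the pairs entering its first $m$ ones.

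\emph{Step 1: only small detours matter.} Let $\mu=\lambda I$. When a detour that is not closed is extended, the number $f$ in the proof of Lemma~\ref{lem:step} lies in $[1/w,1-1/w]$. Since $\mu\to\infty$, $\mu=o(w)$ and $e^{-\mu}=o(1/w)$, for large $n$ we have
\[
 e^{-\mu f}+e^{-\mu(1-f)}\le e^{-\mu/w}+e^{-\mu(1-1/w)}\le1-1/w.
\]
So the probability that, at some stage $t$, a detour with start $i\le t-N$ has margin at most $0$ is at most $n^2(1-1/w)^N\to0$.

A pattern with more than $m_0$ ones has weight $d\ge m_0/2$, and so $e^{-\mu d}\le(Ne^{-\mu})^{m_0/2}N^{-d}$. We sum over the at most $nN$ choices of $(i,t)$ with $t-i<N$, using Lemma~\ref{lem:step} with $\log N$ in place of $\mu$. The total is at most $en(Nn^{-cI})^{m_0/2}\to0$. Thus, with high probability, every detour with margin at most $0$ is small.

\emph{Step 2: the events $\mathcal A$ and $\mathcal B$.} A small closed detour $A$ with $m$ ones ends at stage $\max A+w$, and has weight at least $2m(1-m/w)$. There are at most $nN^{m-1}$ of these. At stage $n$ there are at most $N^m$ small patterns with $m$ ones. Therefore
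\[
 P(\mathcal A\cup\mathcal B)\le o(1)+\sum_{m=1}^{m_0}\Big(n^{1+(m-1)\beta-2mcI+o(1)}+n^{m(\beta-cI)+o(1)}\Big)\to0.
\]

\emph{Step 3: three estimates.} By \eqref{eq:hyp} we can fix $\eta>0$ with $m(\rho(\kappa/m)+3\eta)\le\gamma$ for all $m\le m_0$. We claim that, for suitable constants $K_1$ and $K_2$, the following hold with high probability at all stages $t$ simultaneously.
\begin{enumerate}
\item[(a)] Every small $A$ has $X_t(A)>-\kappa\log n$.
\item[(b)] Every small $A$ has $|X_t(A)-\sum_{v\in A}X_t(v)|\le K_1$.
\item[(c)] For each $x\in\eta\mathbb Z\cap[-\kappa,\kappa+2\eta]$, at most $K_2n^{(\rho(x)+\eta)_+}$ SNPs $v\in(t-N,t]$ outside the seed have $X_t(v)\le x\log n$.
\end{enumerate}

For (a), fix $A$ with $|A|=m$, and $s\in[0,1]$. The process $e^{-sX_t(A)}$, $t\ge\max A$, is a nonnegative supermartingale with initial mean at most $n^{-mc\phi(s)+o(1)}$. By the maximal inequality with the best $s$, $A$ violates (a) at some stage with probability at most $n^{-m\psi(-\kappa/m)+o(1)}$. Summing over at most $nN^{m-1}$ sets gives $n^{m\rho(\kappa/m)-\gamma+o(1)}$, which tends to $0$ by \eqref{eq:hyp}.

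For (b), the difference is twice the sum of $Y_{uv}$ over the pairs inside $A$. The probability that some pair carries at least $r$ reads is at most $nw(\lambda/w)^r$, which tends to $0$ for a large constant $r$.

For (c), fix $t$ and $x$, let $Z$ be the count, and fix an integer $r>2/\eta$. For $r$ distinct SNPs, apply Markov's inequality to $\exp(-s\sum_vX_t(v))$. The pairs with exactly one end among these SNPs have weight at least $r(1-r/w)$. The pairs with both ends among them have weight at most $r^2/w$, and change the mean by a factor $1+o(1)$. So all $r$ margins are at most $x\log n$ with probability at most $n^{-r\psi(x)+o(1)}$, and
\[
 \E[Z(Z-1)\cdots(Z-r+1)]\le n^{r\rho(x)+o(1)}.
\]
If $Z\ge2rn^{(\rho(x)+\eta)_+}$, the product on the left is at least $n^{r(\rho(x)+\eta)}$. This has probability at most $n^{-r\eta+o(1)}$, and a union bound over $t$ and $x$ proves (c).

\emph{Step 4: counting the competitors.} Assume (a)--(c), and let $A$ be small with $X_t(A)\le0$. For every $B\subseteq A$, (a) and (b) give
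\begin{equation}\label{eq:sub}
 \sum_{v\in B}X_t(v)\le X_t(A)-X_t(A\setminus B)+2K_1\le\kappa\log n+2K_1.
\end{equation}
For $v\in A$, let $x_v$ be $X_t(v)/\log n$ rounded up to a multiple of $\eta$. By (a) and \eqref{eq:sub}, $x_v$ lies in the finite set in (c). So there are boundedly many possible multisets $\{x_v:v\in A\}$. By (c), each arises from $O(n^{\sigma})$ sets $A$, where $\sigma=\sum_{v\in A}(\rho(x_v)+\eta)_+$.

Let $B$ consist of the $v$ whose term in $\sigma$ is positive, and let $m=|B|$. If $m=0$, then $\sigma=0\le\gamma$. Otherwise \eqref{eq:sub} shows that the mean of $x_v$ over $B$ is at most $\kappa/m+2\eta$. By the properties of $\rho$,
\[
 \sigma\le m\big(\rho(\kappa/m+2\eta)+\eta\big)\le m\big(\rho(\kappa/m)+3\eta\big)\le\gamma.
\]
Together with Step 1, this shows that with high probability fewer than $Kn^\gamma$ detours have margin at most $0$ at each stage, for a constant $K$. So $P(\mathcal C_M)\to0$ for $M\ge Kn^\gamma$, and Lemma~\ref{lem:events} proves (i).

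\medskip\noindent\emph{Part (ii).} Since $c<\bar c(\beta,\gamma)$, there is an $m$ with
\[
 mc\phi(s)-s\kappa<m\beta-\gamma\qquad\text{for all }0<s<1.
\]
Letting $s\to0$ gives $\gamma\le m\beta$, so $y:=\kappa/m\le1$. By \eqref{eq:phi}, $c\phi'(0)=-c\phi'(1)\ge4cI>2$, so the maxima defining $\psi(y)$ and $\psi(-y)$ are attained inside $(0,1)$. This has two consequences. First, $m\rho(y)>\gamma\ge0$. Second, $\psi(\pm y)$ equal the maxima over all real $s$. Cram\'er's theorem therefore gives, uniformly over the isolated SNPs of Section~\ref{sec:far},
\[
 P\big(X(v)<y\log n\big)\ge n^{-\psi(y)-o(1)},\qquad
 P\big(X(v)<-y\log n\big)\ge n^{-\psi(y)-y-o(1)}.
\]

Suppose that at least $\ell/2$ SNPs are isolated, and split them into $m+1$ groups of size $n^{\beta-o(1)}$. With probability at least $n^{m\min\{0,\rho(y)-y\}-o(1)}$, each of the first $m$ groups contains a SNP with margin below $-y\log n$. Independently, and with probability tending to $1$, the last group contains at least $n^{\rho(y)-o(1)}$ SNPs with margin below $y\log n$. The former $m$ SNPs together with any $m$ of the latter form a pattern of negative margin. So at least $n^{m\rho(y)-o(1)}$ paths are strictly more likely than the true path.

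Choose $\eta>0$ with $\gamma+\eta<m\rho(y)$. For $M\le n^{\gamma+\eta}$, the list of the $M$ most likely paths misses the true path on this event. Hence
\[
 \frac n\ell\,\delta_M(\ell)\ge n^{\min\{1-\beta,\ m\rho(y)-\gamma\}-o(1)}\to\infty,
\]
and Lemma~\ref{lem:blocks} proves (ii). \qed

\end{document}
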